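\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{n-1}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{How Orthogonal Must a Dictionary Be for Gradient Descent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent from a random start is known to find a column of an orthogonal dictionary from Bernoulli--Gaussian data. We determine, up to a numerical constant, how far orthogonality can be relaxed. We consider an $n\times n$ dictionary $A$, a fixed sparsity rate, and small steps on the log-cosh objective, either in the population limit or with at least $n^{4+\epsilon}$ samples. The worst-case threshold for $\norm{A^\top A-I}$ is of order $(\log n)/n$. Below it, for every dictionary, one random start reaches the neighborhood of a column with high probability. A constant factor above it, we construct a dictionary on which, with high probability, no iterate ever has correlation above $O(\sqrt{\log n/n})$ with any column. Spurious local minimizers can already appear at order $1/n$, so the positive result covers objectives whose landscape is not benign.
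\end{abstract}

\section{Introduction}

Guarantees for nonconvex optimization from a random start often rest on an exact symmetry. In orthogonal dictionary learning, the population objective is invariant under signed permutations of the columns. Gilboa, Buchanan and Wright \cite{GBW} used the resulting partition of the sphere to show that gradient descent avoids exponentially many saddle points and reaches the neighborhood of a column in polynomial time. They asked what happens in less symmetric problems, where the stable manifolds have no closed form.

The nearest such problem is obtained by making the dictionary slightly non-orthogonal. This case is hard to avoid. A general complete dictionary is reduced to an orthogonal one by whitening the data, and whitening always leaves an error. We ask how large this error may be.

Our main result is that the answer is of order $(\log n)/n$. Consider the objective and algorithm of \cite{GBW}, with a fixed sparsity rate, small steps, and either exact gradients or $n^{4+\epsilon}$ samples. There are numerical constants $c_0,C_0$ and an explicit factor $\chi$, depending on the sparsity and the smoothing, for which the following holds when $n$ is large.
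\begin{itemize}
\item There is a dictionary with $\norm{A^\top A-I}=C_0\chi(\log n)/n$ on which gradient descent fails with high probability, \emph{however long it runs} (Theorem \ref{thm:fail}). Its largest correlation with a column never exceeds a constant multiple of that of a typical random vector.
\item If $\norm{A^\top A-I}\le c_0\chi(\log n)/n$, gradient descent with step $\eta$ reaches the neighborhood of a column in $O(n/(\eta\log n))$ iterations with high probability (Theorem \ref{thm:succeed}).
\item Spurious local minimizers can occur when $\norm{A^\top A-I}=3\chi/n$ (Proposition \ref{prop:spurious}).
\end{itemize}
The logarithm that separates the last two statements comes from the initialization. The largest coordinate of a random unit vector exceeds a typical one by a factor $\sqrt{2\log n}$, and it can grow before a spurious minimizer has time to attract the iterates.

\section{Related Work}

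\paragraph{Orthogonal and complete dictionaries.} Sun, Qu and Wright \cite{SQW} showed that the log-cosh objective has no spurious local minimizers for an orthogonal dictionary. They treated complete dictionaries by whitening, taking enough samples for the remaining error to preserve this landscape. Proposition \ref{prop:spurious} shows that an argument of that kind cannot go beyond errors of order $1/n$. Guarantees for first-order methods from a random start were given for orthogonal dictionaries in \cite{GBW} and, for the $\ell^1$ objective, by Bai, Jiang and Sun \cite{BJS}, who list complete dictionaries as an open direction. Shi and Chi \cite{SC} treat preconditioned circulant dictionaries. We know of no earlier matching bounds on the non-orthogonality that gradient descent tolerates.

\paragraph{Quartic objectives.} Away from the columns, our objective is close to a separable quartic plus a quadratic form. The robust tensor power method of \cite{AGHKT} uses restarts and tolerates perturbations of order $1/n$ of an orthogonal third-order tensor. Qu et al.\ \cite{QZLZZ} prove that a quartic landscape is benign for incoherent, exactly tight frames of small redundancy. Gradient flow that succeeds despite spurious minima has been studied in a spiked matrix-tensor model, by methods of statistical physics \cite{SBCKZ}.

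\paragraph{Can a random start fail?} Du et al.\ \cite{Du} construct strict saddle functions on which gradient descent is exponentially slow. Wu and Zhou \cite{WZ} prove polynomial lower bounds on the number of power iterations for highly overcomplete random tensors. Both results are bounds on running time. In our example the failure is permanent, and the dictionary has condition number $1+O(\log n/n)$.

\paragraph{Techniques.} We borrow Milman's net argument for norms on random subspaces \cite{MS}, the Lyapunov--Perron device of integrating an unstable coordinate backward in time, and the two-trajectory argument of Jin et al.\ \cite{Jin} for showing that few initial points stall. Our integrability condition on the response kernel is the transience condition that rules out weakly coupled bound states of Schr\"odinger operators.

\section{Nearly Orthogonal Dictionaries over the Sphere}\label{sec:setup}

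Let $A\in\R^{n\times n}$ have columns $a_1,\dots,a_n$. A sample is $Ax$, where $x_k=b_kg_k$ with independent $b_k\sim\mathrm{Bern}(\theta)$ and $g_k\sim\mathcal N(0,1)$. With $h_\mu(t)=\mu\log\cosh(t/\mu)$, the population objective is
\[
f(q)=F(A^\top q),\qquad F(z)=\Ex\,h_\mu(z^\top x),\qquad q\in\Sph .
\]
We write $f_p$ and $F_p$ for the averages over $p$ samples. We fix $\theta\in(0,1)$ and $\nu\in(0,1/4]$. The smoothing $\mu\in(0,1]$ may depend on $n$. A \emph{descent sequence} with step $\eta$ is a sequence
\begin{equation}\label{eq:gd}
q_{i+1}=\exp_{q_i}(-\eta d_i),\qquad d_i\perp q_i,\qquad \norm{d_i-\grad f(q_i)}\le n^{-3/2-\nu}.
\end{equation}
The initial point $q_0$ is uniform on $\Sph$. Our results hold simultaneously for all descent sequences from $q_0$. They therefore cover Riemannian gradient descent on $f$ and, by Lemma \ref{lem:samples}, on $f_p$ with $p\ge n^{4+3\nu}$.

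Put $E=A^\top A-I$. After rotating $q$ by the orthogonal polar factor of $A$, we may assume $A=(I+E)^{1/2}$. Let $\psi(s)=\Ex\,h_\mu(\sqrt s\,g_1)$ and
\[
\kappa=2\theta(1-\theta)|\psi''(\theta)|,\qquad \chi=(1-\theta)\frac{|\psi''(\theta)|}{\psi'(\theta)}.
\]
Both are bounded above and below uniformly in $\mu$, and $\chi\to(1-\theta)/(2\theta)$ as $\mu\to0$.

As in \cite{GBW}, we first study a model problem. Set $u=\sqrt n\,q$, let one iteration take time $\kappa\eta/n$, and put $\Lambda=-nE/\chi$. Far from the columns, descent sequences follow the \emph{cubic model}
\begin{equation}\label{eq:model}
\dot u=\Lambda u+u^3-\lambda u,\qquad \norm u=\sqrt n .
\end{equation}
Here powers act on coordinates, and $\lambda=\ip{u,\Lambda u+u^3}/n$ keeps the norm fixed. Throughout,
\[
L=\log n,\qquad R=n^{\nu/100}.
\]
An \emph{approximate trajectory} is a Lipschitz curve on $\sqrt n\,\Sph$ that satisfies \eqref{eq:model} up to a residual $e(t)$ such that
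\begin{itemize}
\item $\norm e\le n^{-\nu/2}$ whenever $\norm u_\infty\le2\sqrt R$;
\item $\norm e\le1$ whenever $\norm u_\infty\le n^{0.19}$ and at most one coordinate exceeds $2\sqrt R$ in magnitude.
\end{itemize}

We always assume that $n$ is large in terms of $\theta$ and $\nu$. Unmarked norms are Euclidean or operator norms. For the cubic model, $c$ and $C$ denote positive numerical constants, except that an exponent in $n^{-c}$ may depend on $\nu$. For dictionary learning they may also depend on $\theta$.

\section{Outline of the Geometric Mechanism}

When $\Lambda=0$, the largest coordinate of $u$ starts near $\sqrt{2L}$ and approximately solves $\dot x=x^3$. It blows up at time about $1/(4L)$, and this blow-up is the discovery of a column. A perturbation with $\norm\Lambda\le c_0L$ moves $u$ little in Euclidean norm during this time. The difficulty is to show that it also moves \emph{each coordinate} little, although the flow becomes very sensitive to its initial point as the blow-up approaches.

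To prevent blow-up, the obvious choice is $\Lambda=Kvv^\top$ for a spread unit vector $v$, which creates a trap near $v$. But $v$ starts with correlation $n^{-1/2}$ and needs time about $L/K$ to dominate. This beats the blow-up only when $K$ is of order $L^2$. To reach $K=O(L)$, the rest of the spectrum must hold every coordinate in check for a time of constant order.

We use random eigenspaces of dimension about $4^{-j}n$, damped at rate $2^{-j}K$. Under the linear flow, the effect of a coordinate on its own later value then decays like $(1+Kt)^{-2}$, which has integral $O(1/K)$. The cubic term has slope $O(L)$ as long as all coordinates are $O(\sqrt L)$. Its total feedback is thus $O(L/K)$, which is small once $K$ is a large multiple of $L$.

Both arguments use concentration in the following form. A $1$-Lipschitz function on $\Sph$, or on $SO(n)$ with the Frobenius distance, deviates from its mean by $t$ or more with probability at most $2e^{-cnt^2}$ \cite{MS,Meckes}. Applying this to the distance from a set shows that
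\begin{equation}\label{eq:mirror}
\text{two sets of equal measure at distance $d$ each have measure at most }2e^{-cnd^2}.
\end{equation}
Our two sets will be images of each other under a sign change. This lets us compare only trajectories that already share good properties.

\section{Threshold for the Cubic Model}\label{sec:model}

In this section $u(0)$ is uniform on $\sqrt n\,\Sph$, $\Lambda$ is symmetric, and $\varphi_M(x)=x\min(x^2,M)$.

\subsection{A perturbation that traps the flow}

Let $M=M_0L$ and $K=C_0L$, where $M_0$ and $C_0/M_0$ are large numerical constants. Choose $J$ with $L\le4^J<4L$, and put $\rho_j=4^{-j}$ and $\rho=\rho_J$. Fix a unit vector $v$ and an orthogonal decomposition
\[
\R^n=\R v\oplus V_0\oplus\dots\oplus V_J,\qquad \dim V_j=\lfloor\rho_jn\rfloor\quad(1\le j\le J).
\]
Let $P_j$ be the projection on $V_j$, and write $z_v=\ip{v,z}$. Our perturbation is
\begin{equation}\label{eq:construction}
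\Lambda=O\Lambda_0O^\top,\qquad \Lambda_0=Kvv^\top-K\sum_{j<J}2^{-j}P_j,
\end{equation}
with $O$ uniform in $SO(n)$. We use the norms
\[
\norm y_{[\sigma]}=\inf_{y=y'+y''}\big(\sigma^{-1/2}\norm{y'}+n^{1/4}\norm{y''}_4\big),\qquad
\tn z=\sqrt\rho\,|z_v|+\sum_{j\le J}\sqrt{\rho_j}\,\norm{P_jz}.
\]

\begin{lemma}[Random subspaces are spread]\label{lem:spread}
Let $\sigma\in[\rho,1]$ and let $V$ be a fixed subspace with $\dim V\le\sigma n$. With probability at least $1-e^{-\sigma n}$, we have $\norm{Oy}_{[\sigma]}\le C\norm y$ for all $y\in V$.
\end{lemma}
\begin{proof}See Appendix \ref{app:trap}.\end{proof}

Let $T=10L/K$. For $t_*\in[0,T]$ define
\[
Z(t)=\frac1{1+Kt}+\sqrt\rho,\qquad Z_*(t)=Z(t)+\sqrt\rho\,e^{K(t-t_*)}.
\]
The function $Z_*$ will describe the size of an unnormalized trajectory whose $v$-component reaches $\sqrt\rho$ at time $t_*$.

\begin{lemma}[Integrable response]\label{lem:response}
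Suppose $\dot z=\Lambda_0z+h$ on $[0,t_1]\subset[0,T]$, with $z(0)\in\R v$, $\norm{P_jh}\le\sqrt{\rho_j}Z_*$ for all $j$, and $|h_v|\le\sqrt\rho\,Z_*$. Then $\tn{z-z_vv}\le CZ_*/K$. If also $t_*\le t_1$ and $z_v(t_*)=0$, then $\tn z\le CZ_*/K$.
\end{lemma}
\begin{proof}See Appendix \ref{app:trap}.\end{proof}

\begin{theorem}[Trapping in the cubic model]\label{thm:trap}
There are a matrix $\Lambda$ with $\norm\Lambda=C_0L$ and a point $u_*$ with $\norm{u_*}_\infty\le C\sqrt L$ such that, with probability at least $1-n^{-\nu/2}$, every approximate trajectory from $u(0)$ satisfies
\[
\sup_{t\ge0}\norm{u(t)}_\infty\le C\sqrt L,\qquad \sup_{t\ge1}\min_\pm\norm{u(t)\mp u_*}\le1 .
\]
Moreover, $u_*$ has a closed neighborhood of radius at most $1$, with smooth boundary, on whose boundary the field \eqref{eq:model} points strictly inward, even after adding a tangent error of norm at most $n^{-\nu/2}$.
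\end{theorem}
\begin{proof}See Appendix \ref{app:trap}.\end{proof}

\subsection{Smaller perturbations cannot prevent escape}

Now let $\Lambda$ be any fixed matrix with $\norm\Lambda\le K:=c_0L$, where $c_0$ is a small numerical constant. Let $u$ solve \eqref{eq:model} with $u^3$ replaced by $\varphi_R(u)$, also in the definition of $\lambda$. Put $Y=\norm u_\infty^2$ and $\widehat Y=\min(Y,R)$. Let $\tau$ be the first time that $Y=R$, and let $\tau_1=\tau+1/(1.8R)$.

\begin{lemma}[Interference bound]\label{lem:interference}
With probability at least $1-n^{-c}$, we have $1.98L\le Y(0)\le4L$, $\tau_1\le1/(3.5L)$, and $1.8Y^2\le\dot Y\le2.2Y^2$ on $[0,\tau]$. On the same event, throughout $[0,\tau_1]$,
\[
Y\le4R,\qquad|\lambda|\le\frac L{50},\qquad \norm{\Lambda u}_\infty\le CK\sqrt L\,(\widehat Y/L)^{2/3},
\]
and $\int_0^{\tau_1}\norm{\Lambda u}_\infty\,dt\le CK/\sqrt L$. The constant $C$ does not depend on $c_0$.
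\end{lemma}
\begin{proof}See Appendix \ref{app:escape}.\end{proof}

The interference may reorder the leading coordinates, so the cones of \cite{GBW} no longer identify the winner. We exclude ties without identifying it.

\begin{lemma}[No ties]\label{lem:ties}
With probability at least $1-n^{-c}$, exactly one index $j$ has $u_j(\tau)^2\ge R/10$.
\end{lemma}
\begin{proof}See Appendix \ref{app:escape}.\end{proof}

\begin{theorem}[Escape in the cubic model]\label{thm:escape}
Let $\norm\Lambda\le c_0L$. With probability at least $1-n^{-c}$, every approximate trajectory from $u(0)$ reaches, by time $1/L$, a point where one coordinate has magnitude $n^{0.19}$ and all others have magnitude at most $\sqrt R/2$.
\end{theorem}
\begin{proof}See Appendix \ref{app:escape}.\end{proof}

\section{Threshold for Dictionary Learning}\label{sec:dl}

We return to the setting of Section \ref{sec:setup}. The step is any $\eta\in(0,\eta_0]$, where $\eta_0>0$ depends only on $\theta$. This range contains the steps used in \cite{GBW}.

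\begin{lemma}[Reduction to the cubic model]\label{lem:reduction}
Let $\norm E\le C_0\chi L/n$ and $\Lambda=-nE/\chi$. The geodesic interpolation of any descent sequence, rescaled as in Section \ref{sec:setup}, is an approximate trajectory. Where $\norm u_\infty\le2\sqrt R$, the field $-(n^{3/2}/\kappa)\grad f(u/\sqrt n)$ is within $n^{-\nu/2}$ of the field \eqref{eq:model}.
\end{lemma}
\begin{proof}See Appendix \ref{app:dl}.\end{proof}

\begin{lemma}[Finite samples]\label{lem:samples}
If $p\ge n^{4+3\nu}$, then with probability at least $1-2/p$,
\[
\sup_{z\in\R^n}\norm{\nabla F_p(z)-\nabla F(z)}\le\tfrac12n^{-3/2-\nu}.
\]
On this event, gradient descent on $f_p$ is a descent sequence for every $A$ with $\norm A\le2$.
\end{lemma}
\begin{proof}See Appendix \ref{app:dl}.\end{proof}

\begin{theorem}[Failure above the threshold]\label{thm:fail}
There are a dictionary $A$ with $\norm{A^\top A-I}=C_0\chi(\log n)/n$ and a local minimizer $q_*$ of $f$ with the following property. With probability at least $1-n^{-\nu/2}$ over $q_0$, every descent sequence satisfies
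\[
\max_k|\ip{a_k,q_i}|\le C\sqrt{\frac{\log n}n}\qquad\text{for all }i\ge0,
\]
and $\min_\pm\norm{q_i\mp q_*}\le2/\sqrt n$ for all $i\ge Cn/\eta$.
\end{theorem}
\begin{proof}See Appendix \ref{app:dl}.\end{proof}

\begin{theorem}[Success below the threshold]\label{thm:succeed}
Let $A$ be any dictionary with $\norm{A^\top A-I}\le c_0\chi(\log n)/n$. With probability at least $1-n^{-c}$ over $q_0$, for every descent sequence there are an index $k$ and a sign such that
\[
\norm{q_i\mp a_k}\le C\sqrt{\eta+\frac{\log n}n}\qquad\text{for all }i\ge\frac{Cn}{\eta\log n}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:dl}.\end{proof}

\begin{proposition}[Spurious minimizers appear earlier]\label{prop:spurious}
If $E=-3\chi\mathbf 1\mathbf 1^\top/n^2$, so that $\norm E=3\chi/n$, then $f$ has a local minimizer $q$ with $\max_k|\ip{a_k,q}|\le2/\sqrt n$.
\end{proposition}
\begin{proof}See Appendix \ref{app:dl}.\end{proof}

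Since Theorem \ref{thm:succeed} holds for every $A$ below the threshold, it applies to a dictionary that depends on the data.

\begin{corollary}[Complete dictionaries]\label{cor:complete}
Let $A_0$ be invertible, with any condition number, and take $p\ge n^{4+3\nu}$ samples $A_0x$. Let $\widehat\Sigma$ be the second moment matrix of the first $p_0\ge Cn^3/\log^2n$ of them, and multiply all samples by $(\widehat\Sigma/\theta)^{-1/2}$. With probability at least $1-n^{-c}$, gradient descent on the resulting empirical objective satisfies the conclusion of Theorem \ref{thm:succeed} for $A=(\widehat\Sigma/\theta)^{-1/2}A_0$.
\end{corollary}
\begin{proof}See Appendix \ref{app:dl}.\end{proof}

\section{Discussion}

The guarantee of \cite{GBW} survives the loss of exact symmetry, and even the appearance of spurious minimizers. It cannot be extended to all dictionaries within $C_0\chi(\log n)/n$ of orthogonality, whatever the number of iterations. A preconditioner that is specified only by its operator norm error must therefore be accurate to order $(\log n)/n$, and this order of accuracy suffices.

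We have not determined the optimal constant, and we keep $\theta$ fixed. The eigenvectors in \eqref{eq:construction} are random, but the spectrum is designed. In particular, we do not prove that $n^3/\log^2n$ samples are necessary for empirical whitening. A sample covariance matrix has no well separated extreme eigenvalue to play the role of $v$, and the long-time behavior of gradient descent under such an error remains open.

\appendix

\section{Proofs - Trapping in the Cubic Model}\label{app:trap}

\begin{proof}[\bf Proof of Lemma \ref{lem:spread} (Random subspaces are spread)]
The norm $\norm\cdot_{[\sigma]}$ is $\sigma^{-1/2}$-Lipschitz. Its mean on $\Sph$ is at most $(n\Ex\norm y_4^4)^{1/4}\le2$. So for a fixed unit vector $y$, $\Prob(\norm{Oy}_{[\sigma]}>2+t)\le2e^{-c\sigma nt^2}$. Take a union bound over a $1/2$-net of the unit sphere of $V$, of size at most $5^{\sigma n}$. The maximum of a norm on that sphere is at most twice its maximum on the net.
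\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:response} (Integrable response)]
Splitting the sum where $2^j$ passes $1+Kt$ gives
\[
\rho+\sum_{j<J}\rho_je^{-2^{-j}Kt}\asymp Z(t)^2 .
\]
Since $\rho T\le10/K$, we also have $\int_0^TZ^2\le C/K$. By Duhamel's formula,
\[
\tn{z-z_vv}(t)\le C\int_0^tZ(t-s)^2Z_*(s)\,ds .
\]
The exponential term of $Z_*$ is increasing, so it contributes at most $CZ_*(t)/K$. For the term $Z(s)$, use $Z(s)\le2Z(t)$ when $s\ge t/2$, and $Z(t-s)^2Z(s)\le2Z(t)Z(s)^2$ when $s\le t/2$. This proves the first claim.

If $z_v(t_*)=0$, then $\sqrt\rho\,|z_v(t)|\le\rho\,\big|\int_{t_*}^te^{K(t-s)}Z_*(s)\,ds\big|$. The exponential term contributes at most $\rho TZ_*(t)$. The term $Z$ contributes at most $\rho Z(t)/K$ if $t\le t_*$, and at most $2\rho e^{K(t-t_*)}/K$ if $t\ge t_*$. Each of these is at most $CZ_*(t)/K$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:trap} (Trapping in the cubic model)]
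The constants $c,C$ in Steps 1--6 do not depend on $M_0$ or $C_0$. We take $M_0\ge4$, so that $M\rho\ge1$.

\medskip\noindent\emph{Step 1: a homogeneous equation.}
Put $q=O^\top u(0)/\sqrt n$, which is uniform and independent of $O$. Let $m(x)=\min(x^2,M)$ and $\varphi=\varphi_M$. For $w\ne0$ define
\[
r=\norm w,\qquad x=\sqrt n\,Ow/r,\qquad N_O(w)=O^\top\diag(m(x))Ow=\frac r{\sqrt n}O^\top\varphi(x).
\]
By a \emph{solution} we mean a curve with
\begin{equation}\label{eq:lift}
\dot w=\Lambda_0w+N_O(w)+e,\qquad w(0)=q,\qquad\norm e\le\varepsilon r,\qquad\varepsilon:=n^{-(1+\nu)/2}.
\end{equation}
If $u$ is an approximate trajectory, then $w=\exp(\int_0^t\lambda)\,O^\top u/\sqrt n$ solves \eqref{eq:lift} with $x=u$, up to the first time that $\norm u_\infty^2=M$. After that time, continue $w$ with $e=0$. We will show that every solution has $\norm x_\infty<\sqrt M$ forever, so that this time does not occur.

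For two pairs $(O,w)$ and $(\bar O,\bar w)$ put $\delta=w-\bar w$, and write $\varphi(x)-\varphi(\bar x)=D(x-\bar x)$ with $D$ diagonal and $0\le D_{kk}\le3\max(m(x_k),m(\bar x_k))$. Direct calculation gives
\begin{align}
\frac r{\sqrt n}(x-\bar x)&=O\delta+(O-\bar O)\bar w-(r-\bar r)\frac{\bar x}{\sqrt n},\label{eq:xdiff}\\
N_O(w)-N_{\bar O}(\bar w)&=O^\top D\,\frac r{\sqrt n}(x-\bar x)+\big((r-\bar r)O+\bar r(O-\bar O)\big)^\top\frac{\varphi(\bar x)}{\sqrt n}.\label{eq:Ndiff}
\end{align}
In particular, $N_O$ is $7M$-Lipschitz.

\medskip\noindent\emph{Step 2: good pairs.}
Let $W=\operatorname{span}(v,P_0q,\dots,P_Jq)$. Call $(O,q)$ \emph{good} if $|q_v|<\sqrt\rho$, if $\rho_j/4\le\norm{P_jq}^2\le2\rho_j$ for all $j$, and if the conclusion of Lemma \ref{lem:spread} holds for each $(V_j,\rho_j)$ and for $(W,\rho)$. This has probability at least $1-n^{-10}$. Goodness is unchanged when rows of $O$ change sign. For a good pair, the triangle inequality over the blocks gives
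\begin{equation}\label{eq:norms}
\norm z+\norm{Oz}_{[\rho]}\le C\tn z/\sqrt\rho,\qquad \norm{Oz}_\infty\le\sqrt\rho\,\norm{Oz}_{[\rho]}\le C\tn z .
\end{equation}

Suppose $\norm{x/\sqrt n}_{[\rho]}\le Q$, and split $x=x'+x''$ accordingly. Since $m(x)\le2\sqrt M|x'|+2(x'')^2$ in each coordinate,
\[
\norm{m(x)}\le2\sqrt n\,(Q\sqrt{M\rho}+Q^2)\le C_QM\rho\sqrt n .
\]
Now let $D$ be diagonal with $0\le D_{kk}\le3\max(m(x_k),m(\bar x_k))$ for two such vectors $x,\bar x$. By Cauchy--Schwarz, $\norm{D^{1/2}(y'+y'')}\le\sqrt{3M}\norm{y'}+\norm D_F^{1/2}\norm{y''}_4$. Hence $\norm{D^{1/2}y}\le C_Q\sqrt{M\sigma}\,\norm y_{[\sigma]}$ for $\sigma\ge\rho$. Applying this to both factors of $D=D^{1/2}D^{1/2}$, we get, for every $y\in\R^n$,
\begin{equation}\label{eq:block}
\norm{P_jO^\top Dy}\le C_QM\sqrt{\rho_j}\,\min\big(\norm y,\sqrt\rho\,\norm y_{[\rho]}\big),\qquad\norm{Dy}\le C_QM\sqrt\rho\,\norm y_{[\rho]}.
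\end{equation}
The first bound also holds with $(vv^\top,\rho)$ in place of $(P_j,\rho_j)$.

\medskip\noindent\emph{Step 3: the size of a solution.}
Let $(O,q)$ be good and $t_*\le T/2$. Say that a solution has \emph{type} $(t_*,\pm)$ if $|w_v|\le\sqrt\rho$ on $[0,t_*]$ and $|w_v(t_*)\mp\sqrt\rho|\le1/n$. We claim that, for a numerical constant $Q$, such a solution satisfies
\begin{equation}\label{eq:size}
Z_*/Q\le r\le QZ_*,\qquad\norm{Ow}_{[\rho]}\le Qr
\end{equation}
on $[0,T]$. On $[0,t_*]$ the claim does not need the condition on $w_v(t_*)$.

Assume \eqref{eq:size} up to some time. By \eqref{eq:block}, $h=N_O(w)+e$ satisfies $\norm{P_jh}\le C_QM\sqrt{\rho_j\rho}\,Z_*$ and $|h_v|\le C_QM\rho Z_*$. Write
\[
w=\ell+w_vv+z,\qquad\ell(t)=e^{t\Lambda_0}(q-q_vv).
\]
Then $\ell\in W$ and $\norm\ell\asymp Z$. Lemma \ref{lem:response}, applied to $w-\ell$, and \eqref{eq:norms} give
\begin{equation}\label{eq:zsmall}
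\norm z+\norm{Oz}_{[\rho]}\le C_Q(M/K)Z_* .
\end{equation}
For $t\ge t_*$, Duhamel's formula gives
\[
\big|w_v(t)-e^{K(t-t_*)}w_v(t_*)\big|\le C_QM\rho\Big(\frac2K+\sqrt\rho\,T\Big)e^{K(t-t_*)}\le C_Q\frac MK\sqrt\rho\,e^{K(t-t_*)}.
\]
For $t\le t_*$ we have $|w_v|\le Z\le Z_*\le2Z$. So if $C_QM/K$ is small, the vector $\ell+w_vv\in W$ has norm comparable to $Z_*$, with constants independent of $Q$. Together with \eqref{eq:zsmall} and goodness, this proves \eqref{eq:size} with a constant independent of $Q$. Choose $Q$ to be twice that constant, and then choose $K/M$ large. The claim follows by continuity.

\medskip\noindent\emph{Step 4: the $v$-component grows.}
Fix $O$ and write $q=g/\norm g$ with $g$ standard Gaussian. Call $g$ \emph{stalled} if $\norm g\le2\sqrt n$, the pair $(O,q)$ is good, and some solution has $|w_v|\le\sqrt\rho$ on $[0,T/2]$. Suppose that $g$ and $g+sv$ are both stalled, with $s\ge n^{-\nu/2}$. Rescale the two solutions so that they start at these points. By \eqref{eq:size}, their residuals are at most $Cn^{-\nu/2}$. Their difference starts at $sv$ and satisfies
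\[
\dot\delta_v\ge K\delta_v-7M\norm\delta-Cn^{-\nu/2},\qquad\frac d{dt}\norm{\delta-\delta_vv}\le7M\norm\delta+Cn^{-\nu/2}.
\]
So $\norm{\delta-\delta_vv}\le\delta_v$ persists and $\dot\delta_v\ge K\delta_v/2$. Then $\delta_v(T/2)\ge n^2$, which is impossible.

The stalled points on any line parallel to $v$ thus lie in an interval of length $n^{-\nu/2}$. They have probability at most $n^{-\nu/2}/\sqrt{2\pi}$. If $(O,q)$ is good, $\norm g\le2\sqrt n$ and $g$ is not stalled, every solution reaches $|w_v|=\sqrt\rho$ by time $T/2$. Until then $|\dot w_v|\le CK$. Hence every solution has a type $(t_*,\pm)$ with $t_*\in n^{-2}\mathbb Z$.

\medskip\noindent\emph{Step 5: no coordinate becomes large.}
Fix $q$, a type, an index $k$ and a time $t\le T$. Let $\Omega_\pm$ be the set of $O$ for which $(O,q)$ is good and some solution of this type has $\pm x_k(t)\ge\sqrt M/4$. These sets are closed, by the Arzel\`a--Ascoli theorem. Changing the signs of row $k$ and one other row preserves $SO(n)$ and $N_O$, and exchanges $\Omega_+$ with $\Omega_-$. So they have equal measure.

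Take $O\in\Omega_+$ and $\bar O\in\Omega_-$, with corresponding solutions $w$ and $\bar w$. Put
\[
\Delta=\norm{O-\bar O}_F,\qquad B=\sup_{[0,T]}\tn\delta/Z_* .
\]
Write $\dot\delta=\Lambda_0\delta+h$ and substitute \eqref{eq:xdiff} in \eqref{eq:Ndiff}. By \eqref{eq:norms}--\eqref{eq:size} and $|r-\bar r|\le\tn\delta/\sqrt\rho$, the $P_j$-component of each term containing $\delta$ or $r-\bar r$ is at most $CM\sqrt{\rho_j}\,\tn\delta$. The $P_j$-component of $O^\top D(O-\bar O)\bar w$ is at most $CM\sqrt{\rho_j}\,\Delta Z_*$. The same bound holds for $\bar r(O-\bar O)^\top\varphi(\bar x)/\sqrt n$, because $\norm{\varphi(\bar x)}\le CM\sqrt{\rho n}$ by \eqref{eq:block}. Therefore
\[
\norm{P_jh}\le CM\sqrt{\rho_j}\,(B+\Delta+\varepsilon)Z_*,
\]
and likewise for $h_v$ with $\rho$ in place of $\rho_j$.

The two solutions have the same initial point and the same type, so $\delta(0)=0$ and $|\delta_v(t_*)|\le2/n$. Lemma \ref{lem:response}, applied to $s\mapsto\delta(s)-\delta_v(t_*)e^{K(s-t_*)}v$, gives
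\[
B\le\frac2n+C\frac MK(B+\Delta+\varepsilon),\qquad\text{and hence}\qquad B\le\frac4n+\Delta+\varepsilon .
\]
Rearranging \eqref{eq:xdiff}, we find at time $t$ that
\[
\frac{\sqrt M}4\le x_k-\frac{\bar r}r\bar x_k=\frac{\sqrt n}r\big(O\delta+(O-\bar O)\bar w\big)_k\le C\sqrt n\,(B+\Delta).
\]
Thus $\Delta\ge c\sqrt{M/n}$. By \eqref{eq:mirror}, $\Prob(\Omega_\pm)\le2e^{-cM}\le n^{-10}$ when $M_0$ is large.

Take a union bound over $k$, the signs, and $t,t_*\in n^{-2}\mathbb Z\cap[0,T]$. Note that $T\le1$ and $\norm{\dot x}\le CK\sqrt n$. Combined with Step 4, this shows that with probability at least $1-n^{-\nu/2}$ over $(O,q)$, every solution has a type and satisfies $\norm x_\infty\le\sqrt M/2$ on $[0,T]$. Fix an $O$ for which the same probability bound holds over $q$.

\medskip\noindent\emph{Step 6: all later times.}
The map $N_O$ is odd and homogeneous. So $y=(w-w_vv)/w_v$ satisfies, while $\norm y\le1$,
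\[
\dot y=(\Lambda_0-K)y+(I-vv^\top)N_O(v+y)-\ip{v,N_O(v+y)}\,y+O(\varepsilon).
\]
On this ball the nonlinear terms have size and Lipschitz constant at most $CM$, and $\Lambda_0\preceq0$ on $v^\perp$. The ball is therefore invariant. Without the error, the flow contracts at rate $K/2$ to a unique equilibrium $y_*$, which depends only on $O$ and has $\norm{y_*}\le CM/K$.

By Step 3, $\norm y\le1$ at time $t_*+L/K\le6L/K$. Consequently $\norm{y(t)-y_*}\le2n^{-2}+\varepsilon$ for all $t\ge T$. Put $u_*=\sqrt n\,O(v+y_*)/\norm{v+y_*}$. For all $t\ge T$, the point $x(t)$ is within $o(1)$ of $\pm u_*$. Taking $t=T$ gives $\norm{u_*}_\infty\le\sqrt M/2+o(1)$, and so $\norm{x(t)}_\infty<\sqrt M$ forever.

Finally, on the boundary of $\{\norm{y-y_*}\le n^{-1/2}\}$ the inward speed is at least $Kn^{-1/2}/2-C\varepsilon>0$, and the truncation is inactive. The image of this ball is the required neighborhood.
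\end{proof}

\section{Proofs - Escape in the Cubic Model}\label{app:escape}

Write $u(0)=\sqrt n\,g/\norm g$ with $g$ standard Gaussian. For two points $u,\bar u$ of the sphere and $\delta=u-\bar u$, we will use
\begin{equation}\label{eq:sphere}
\ip{\bar u,\delta}=-\tfrac12\norm\delta^2,\qquad\ip{\lambda u-\bar\lambda\bar u,\delta}=\tfrac12(\lambda+\bar\lambda)\norm\delta^2\ge-K\norm\delta^2 .
\end{equation}
Differential inequalities hold almost everywhere.

\begin{proof}[\bf Proof of Lemma \ref{lem:interference} (Interference bound)]
\emph{Step 1: the initial point.}
Let $\mathcal T=\{j:g_j^2\ge1.6L\}$. With probability at least $1-n^{-c}$,
\begin{gather*}
\norm g=(1+O(n^{-1/4}))\sqrt n,\qquad1.99L\le\norm g_\infty^2\le3L,\qquad|\mathcal T|\le n^{0.21},\\
\#\{j:|g_j|>0.01\sqrt L\}\le n^{1-c},\qquad\max_k\sum_{j\in\mathcal T}|\Lambda_{kj}|\le4K .
\end{gather*}
Only the last bound is not standard. A row of $\Lambda$ has at most $\sqrt n$ entries larger than $Kn^{-1/4}$ in magnitude. Indices belong to $\mathcal T$ independently, each with probability at most $2n^{-0.8}$. So four of these entries have their indices in $\mathcal T$ with probability $O(n^{-1.2})$, and we can take a union bound over rows. The smaller entries contribute at most $Kn^{-0.04}$.

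\medskip\noindent\emph{Step 2: the clipped state is stable.}
Let $\clip$ project each coordinate on $[-6\sqrt L,6\sqrt L]$. For $t\le1/L$ and $y\in[L,2R]$, let $\Omega(t,y)$ be the set of initial points whose flow has the following properties for $s\in[0,t]$:
\begin{itemize}
\item[(a)] $\widehat Y(s)\le\min\{y,1/(1.8(t-s))\}$;
\item[(b)] $\norm{\varphi_R(u(s))}\le40L\sqrt n$;
\item[(c)] a coordinate that has reached magnitude $7\sqrt L$ does not later fall below $6\sqrt L$.
\end{itemize}
This set is invariant under $u(0)\mapsto-u(0)$. Let $u,\bar u$ start in it at distance $\Delta$. By (a) and \eqref{eq:sphere}, $\norm\delta$ grows at rate at most $2K+3\min\{y,1/(1.8(t-s))\}$. Hence
\[
\norm{\delta(s)}\le C\Delta\big(L(t-s+1/y)\big)^{-5/3},\qquad L\int_0^t\norm\delta\,ds\le C\Delta(y/L)^{2/3}.
\]
By (b), $|\lambda|\le CL$ and $\sqrt n\,|\lambda-\bar\lambda|\le CL\norm\delta$.

Let $t_j$ be the first time that $\max(|u_j|,|\bar u_j|)\ge8\sqrt L$, or $t$ if there is no such time. Before $t_j$,
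\[
|\dot\delta_j|\le CL|\delta_j|+|(\Lambda\delta)_j|+|\lambda-\bar\lambda|\,|\bar u_j| .
\]
At time $t$, the clipped $j$th coordinates differ by at most $12|\delta_j(t_j)|$. This is clear if $t_j=t$ or $|\delta_j(t_j)|\ge\sqrt L$. In the remaining case, both coordinates have the same sign and magnitude at least $7\sqrt L$ at time $t_j$, and by (c) their clipped values agree at time $t$. The inequalities of Gr\"onwall and Minkowski now give
\[
\norm{\clip u(t)-\clip\bar u(t)}\le C\Big(\Delta+L\int_0^t\norm\delta\,ds\Big)\le C\Delta(y/L)^{2/3}.
\]
Thus $(\Lambda\clip u(t))_k$ is an odd function of $u(0)$ that is $CK(y/L)^{2/3}$-Lipschitz on $\Omega(t,y)$. Apply \eqref{eq:mirror} to the subsets of $\Omega(t,y)$ on which it is large and positive, and large and negative. With probability at least $1-1/n$,
\begin{equation}\label{eq:clip}
u(0)\in\Omega(t,y)\quad\Longrightarrow\quad\norm{\Lambda\clip u(t)}_\infty\le CK\sqrt L\,(y/L)^{2/3}
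\end{equation}
simultaneously for all $t\in n^{-2}\mathbb Z\cap[0,1/L]$ and all powers of two $y\in[L,2R]$.

\medskip\noindent\emph{Step 3: a continuity argument.}
Work on the events above. Suppose that up to a time $t\le\tau_1$,
\begin{equation}\label{eq:boot}
\norm{\Lambda u}_\infty\le2C_1K\sqrt L\,(\widehat Y/L)^{2/3},\qquad|\lambda|\le L/50 .
\end{equation}
We choose $C_1$ below, and then take $c_0$ small in terms of $C_1$. Evaluating the equation at a largest coordinate gives $1.8Y^2\le\dot Y\le2.2Y^2$ before $\tau$, and $0\le\dot Y\le2.2RY$ after it. It follows that $Y\le4R$, that $t\le1/(1.8Y(0))\le1/(3.5L)$, and that (a) holds for every $y\ge\widehat Y(t)$. By (a),
\[
\int_0^t\norm{\Lambda u}_\infty\,ds\le CC_1K/\sqrt L\le10^{-4}\sqrt L .
\]
This proves (c), since $\varphi_R(u_j)-\lambda u_j$ has the sign of $u_j$ when $|u_j|\ge6\sqrt L$.

As long as $|u_j|\le6\sqrt L$, the bound $\lambda\ge-K$ shows that $|u_j|$ is at most the solution of $\dot x=x^3$ started at $|u_j(0)|+10^{-3}\sqrt L$. If $j\notin\mathcal T$, then $x(0)^2\le1.65L$, so
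\[
x(t)^{-2}\ge\frac1{1.65L}-\frac2{3.5L}>\frac1{30L}.
\]
Only coordinates in $\mathcal T$ are therefore clipped, and (b) follows. In the same way, $|g_j|\le0.01\sqrt L$ implies $|u_j|\le0.02\sqrt L$. The coordinates with $|g_j|>0.01\sqrt L$ contribute $o(1)$ to $\ip{u,\varphi_R(u)}/n$. Hence $|\lambda|\le K+0.0004L+o(1)\le L/100$.

Finally, apply \eqref{eq:clip} at the last grid time not after $t$, with $\widehat Y(t)\le y\le2\widehat Y(t)$. Between grid times $\Lambda u$ changes by $o(1)$. By Step 1,
\[
\norm{\Lambda u(t)}_\infty\le CK\sqrt L\,(\widehat Y/L)^{2/3}+4K\sqrt Y+o(1)\le C_1K\sqrt L\,(\widehat Y/L)^{2/3}
\]
for a numerical constant $C_1$. Both bounds in \eqref{eq:boot} have improved by a factor of two. The same estimates establish them at $t=0$, so they hold up to $\tau_1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:ties} (No ties)]
Let $\mathcal G$ be the event used in the proof of Lemma \ref{lem:interference}. On $\mathcal G$, call $j$ a \emph{contender} if $y_j:=u_j^2$ is at least $R/10$ at time $\tau$. While $y_j\ge Y/20$,
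\[
\frac d{dt}\log\frac{y_j}Y=-2(Y-y_j)+O\big(\norm{\Lambda u}_\infty/\sqrt L\big).
\]
The error integrates to at most $Cc_0\le0.1$. Integrating backward from $\tau$ shows that a contender satisfies
\begin{equation}\label{eq:contender}
y_j\ge Y/20\ \text{ on }[0,\tau],\qquad\int_0^\tau(Y-y_j)\,dt\le2 .
\end{equation}
In particular, $u_j$ has a constant sign $\sigma$.

Let $s=R^{-1/2}$, and let $u^+$ solve \eqref{eq:model} from the normalization of $g+s\sigma e_j$. We claim that $j$ is the unique first coordinate of $u^+$ to reach magnitude $2\sqrt R$, and that it does so with sign $\sigma$. Put $\delta=u^+-u$, $\alpha=\sigma\delta_j$ and $\beta=\norm{\delta_{-j}}$. Initially $\alpha=(1+o(1))s$ and $\beta=o(s)$. Consider the times $t\le\tau$ up to which $\beta\le\alpha/5$ and $\alpha\le2\sqrt R$. There $|\lambda^+-\lambda|\le CR\alpha/\sqrt n$, and \eqref{eq:sphere} gives $|\ip{u_{-j},\delta_{-j}}|\le C\sqrt R\,\alpha$. Therefore
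\begin{align*}
\dot\alpha&\ge(3y_j+3\sqrt{y_j}\,\alpha+\alpha^2-\lambda^+)\alpha-CK\alpha,\\
\tfrac12\tfrac d{dt}\beta^2&\le(3Y+3\sqrt Y\beta+\beta^2-\lambda^+)\beta^2+CK\alpha^2 .
\end{align*}
Since $\sqrt Y\beta\le\sqrt{y_j}\,\alpha$, the ratio $\omega=\beta^2/\alpha^2$ satisfies $\dot\omega\le6(Y-y_j)\omega+CK$. By \eqref{eq:contender}, $\omega\le Cc_0+o(1)<1/25$, so the condition $\beta\le\alpha/5$ persists.

If $\alpha$ stayed below $2\sqrt R$ until $\tau$, then \eqref{eq:contender} and $\dot Y\le2.2Y^2$ would give
\[
\alpha(\tau)\ge cs\exp\Big(3\int_0^\tau Y\,dt\Big)\ge cR^{-1/2}\Big(\frac R{4L}\Big)^{3/2.2}>2\sqrt R,
\]
a contradiction. So $\sigma u_j^+=|u_j|+\alpha$ reaches $2\sqrt R$ while all other coordinates have magnitude at most $1.4\sqrt R$. This proves the claim.

Let $\mathcal C_{j,\sigma}\subset\mathcal G$ be the event that $j$ is a contender with sign $\sigma$. By the claim, the translates $\mathcal C_{j,\sigma}+s\sigma e_j$ are disjoint. On $\mathcal G$, each translation multiplies the Gaussian density by at least $1-2s\sqrt L$. Hence $\sum_{j,\sigma}\Prob(\mathcal C_{j,\sigma})\le1+Cs\sqrt L$. Every point of $\mathcal G$ has at least one contender. The part of $\mathcal G$ with two or more thus has probability at most $\Prob(\mathcal G^c)+Cs\sqrt L\le n^{-c}$.
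\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:escape} (Escape in the cubic model)]
Work on the events of Lemmas \ref{lem:interference} and \ref{lem:ties}, and label the contender $1$. Let $U$ be an approximate trajectory from $u(0)$, and put $\delta=U-u$. On $[0,\tau]$, while $\norm\delta\le1$,
\[
\tfrac d{dt}\norm\delta\le(3.6Y+2K)\norm\delta+n^{-\nu/2}.
\]
Since $\int_0^\tau Y\le(\log R)/1.8$, this gives $\norm{\delta(\tau)}\le CR^2n^{-\nu/2}=o(1)$.

On $[\tau,\tau_1]$ we have $\norm{\Lambda u}_\infty=o(R^{3/2})$. Comparison with $\dot x=x^3$ then gives $u_k^2\le R/8$ for $k\ne1$. Put $X=|U_1|$ and $\beta=\norm{\delta_{-1}}$. Consider the times in $[\tau,\tau_1]$ up to which $\beta\le1$ and $\sqrt R/2\le X\le n^{0.19}$. There $\norm\delta\le CX$, and the multipliers $\lambda$ of $U$ and $u$ differ by $O(X^4/n+RX/\sqrt n)$. Also $|(\Lambda U)_1|\le\norm{\Lambda u}_\infty+CKX=o(X^3)$, and $|\ip{u_{-1},\delta_{-1}}|\le CX^2$ by \eqref{eq:sphere}. Consequently
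\[
\dot X=(1+o(1))X^3,\qquad\tfrac d{dt}\beta^2\le CR\beta^2+CKX+n^{-1/4}X^3+2 .
\]
The first relation gives $\int X\,dt\le C/\sqrt R$ and $\int X^3\,dt\le2n^{0.19}$. The second then gives $\beta=o(1)$. Thus $X$ reaches $n^{0.19}$ by time $\tau+(1+o(1))/(2R)<\tau_1$. At that time the other coordinates have magnitude at most $\sqrt{R/8}+1\le\sqrt R/2$.
\end{proof}

\section{Proofs - Dictionary Learning}\label{app:dl}

\begin{proof}[\bf Proof of Lemma \ref{lem:reduction} (Reduction to the cubic model)]
\emph{The function $\psi$.} Gaussian integration by parts gives
\[
\psi'(s)=\tfrac12\Ex\,h_\mu''(\sqrt s\,g_1)=\int\tfrac12h_\mu''(t)\,(2\pi s)^{-1/2}e^{-t^2/(2s)}\,dt ,
\]
and $h_\mu''/2$ is a probability density. So $0<\psi'(s)\le s^{-1/2}$, and each derivative of $\psi$ is bounded on $[\theta/8,2]$ uniformly in $\mu$. For $\mu=1$, the function $\psi''(s)=\Ex[g_1h_1'''(\sqrt s\,g_1)]/(4\sqrt s)$ is continuous and negative on $[0,\infty)$, and $s^{3/2}\psi''(s)$ has a negative limit. By scaling, for every $\mu$,
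\begin{equation}\label{eq:concave}
-\psi''(s)\asymp(\mu^2+s)^{-3/2}.
\end{equation}
Choose $\widetilde\psi$ on $[0,2]$, equal to $\psi$ on $[\theta/8,2]$, with four bounded derivatives and $-\widetilde\psi''\asymp1$.

\medskip\noindent\emph{The gradient.} Suppose that $\norm q_\infty^2\le3/4$ and that at most one coordinate of $q$ exceeds $n^{-1/4}$ in magnitude. Let $z=Aq=q+O(L/n)$, $S=\sum_jb_jz_j^2$ and $S_k=S-b_kz_k^2$. Then
\[
F(z)=\Ex\psi(S),\qquad\partial_kF(z)=2\theta z_k\,\Ex\psi'(S_k+z_k^2).
\]
By Hoeffding's inequality, $\Prob(S<\theta/8)\le e^{-c\sqrt n}$. Since $S_k+z_k^2\ge S$ and $|z_k|\psi'(S_k+z_k^2)\le1$, replacing $\psi$ by $\widetilde\psi$ changes $\partial_kF$ by $O(e^{-c\sqrt n})$. Conditioning on $b_k$ then gives
\[
-\partial_kF(z)=-\lambda_0z_k+\kappa_kz_k^3+O(e^{-c\sqrt n}),
\]
where
\[
\lambda_0=2\theta\,\Ex\widetilde\psi'(S),\qquad\kappa_k=-2\theta(1-\theta)\int_0^1\Ex\widetilde\psi''(S_k+tz_k^2)\,dt\asymp1 .
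\]
With $\Pi=I-qq^\top$, and using $A^2=I+E$, we obtain
\begin{equation}\label{eq:expansion}
-\grad f(q)=\Pi\big[-\lambda_0Eq+(\kappa_kq_k^3)_k\big]+O(L\norm q_\infty^2/n).
\end{equation}
We have $\Ex S=\theta+O(L/n)$ and $\operatorname{Var}S\le C\norm q_\infty^2$. A second-order Taylor expansion at $\theta$ shows that $\kappa_k-\kappa$ and $\lambda_0-\kappa/\chi$ are $O(\norm q_\infty^2+L/n)$.

Put $X=\norm u_\infty$ and $H=L\sqrt n+\norm{u^3}$. By \eqref{eq:expansion}, the rescaled negative gradient is within $C(L+X^2)H/n$ of the field \eqref{eq:model}.

\medskip\noindent\emph{The interpolation.} In both regimes in the definition of an approximate trajectory, a step lasts $O(1/n)$, has speed $O(H)$, and moves $u$ by $O(H/n)=o(1)$. The field \eqref{eq:model} is $O(L+X^2)$-Lipschitz nearby. Along the geodesic the velocity changes by $O(H^2n^{-3/2})=O((L+X^2)H/n)$. Including the error allowed in \eqref{eq:gd},
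\[
\norm e\le C\big(n^{-\nu}+(L+X^2)H/n\big).
\]
In the first regime $H\le CR\sqrt n$, and this is at most $C(n^{-\nu}+R^2/\sqrt n)\le n^{-\nu/2}$. In the second $H\le Cn^{0.57}$, and it is at most $C(n^{-\nu}+n^{-0.05})\le1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:samples} (Finite samples)]
Intersections of two halfspaces in $\R^n$ form a class of VC dimension $O(n)$. Put $d=(n\log p)/p$. The relative deviation inequalities of Vapnik and Chervonenkis \cite[Section 5.1]{BBL} show that, with probability at least $1-1/p$, the empirical measure $\Prob_p$ satisfies
\[
|\Prob_p(B)-\Prob(B)|\le C\big(\sqrt{\Prob(B)d}+d\big)
\]
for every set $B$ in this class. With probability at least $1-1/p$, all sampled vectors $x$ have norm at most $s_0=C\sqrt{n+\log p}$.

Now $\tanh(t/\mu)=\int\operatorname{sign}(t-t')\,\tfrac12h_\mu''(t')\,dt'$. For a unit vector $w$,
\[
w^\top x=\int_0^\infty\big(\mathbf 1\{w^\top x>s\}-\mathbf 1\{w^\top x<-s\}\big)\,ds,\qquad\Prob(|w^\top x|>s)\le2e^{-s^2/2}.
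\]
Substitute both representations in $w^\top\nabla F(z)=\Ex[\tanh(z^\top x/\mu)\,w^\top x]$ and in its empirical version. Uniformly in $z$ and $w$, the difference is at most $C(\sqrt d+ds_0+e^{-s_0^2/2})\le C\sqrt d$. This is below $\frac12n^{-3/2-\nu}$. Finally, $\nabla f_p(q)=A\nabla F_p(A^\top q)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:fail} (Failure above the threshold)]
Take $\Lambda$ from Theorem \ref{thm:trap} and $A=(I-\chi\Lambda/n)^{1/2}$. By Lemma \ref{lem:reduction}, every descent sequence gives an approximate trajectory. The correlation bound follows from $|\ip{a_k,q}|\le\norm q_\infty+\norm E$.

By the same lemma, $-\grad f$ points strictly inward on the boundary of the rescaled neighborhood of $u_*$. The minimum of $f$ on that neighborhood is therefore attained at an interior point $q_*$. This is a local minimizer within $n^{-1/2}$ of $u_*/\sqrt n$. Time $1$ corresponds to $n/(\kappa\eta)$ iterations, which gives the last assertion.
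\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:succeed} (Success below the threshold)]
In this proof, subscripts denote coordinates and $q^+$ denotes the iterate after $q$. By Lemma \ref{lem:reduction} and Theorem \ref{thm:escape}, within $Cn/(\eta L)$ iterations we reach an iterate $q^0$ that, after a signed permutation, satisfies $q^0_1\ge n^{-0.31}/2$ and $\norm{q^0_{-1}}_\infty^2\le R/n$. A step has the form
\[
q^+=\cos(\eta\norm d)\,q-\eta'd,\qquad\eta'\in[\eta/2,\eta],
\]
since $\norm{\nabla F}\le1$ and hence $\norm d\le2$.

\medskip\noindent\emph{Until $q_1^2\ge0.7$.} Wherever \eqref{eq:expansion} applies,
\[
-d=\Pi(\kappa_1q_1^3e_1)+\xi,\qquad\norm\xi\le C\big(L/n+\norm{q_{-1}^3}\big).
\]
Thus $q_{-1}^+=\gamma q_{-1}+\eta'\xi_{-1}$ with $\gamma\in[0,1]$. After $i$ steps, $q_{-1}=\gamma'q^0_{-1}+\zeta$, where $\gamma'\in[0,1]$ and $\norm\zeta$ is at most $\eta$ times the sum of the earlier values of $\norm\xi$. It follows that $\norm\xi\le C(R/n+\norm\zeta^3)$. By induction, as long as $\eta i\le n^{0.63}$, we have $\norm\zeta\le n^{-0.36}$ and $\norm\xi\le CR/n$, and \eqref{eq:expansion} continues to apply. Since $R/n=o(q_1^3)$, each step gives $q_1^+\ge q_1+c\eta q_1^3$. So $q_1^2\ge0.7$ after at most $Cn^{0.62}/\eta$ steps.

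\medskip\noindent\emph{Afterwards.} Let $z=Aq/\norm{Aq}=q+O(L/n)$. The vector $\nabla F(Aq)$ equals the gradient at $z$ of the objective with smoothing $\mu/\norm{Aq}\le2$. Let $\psi$ now refer to that smoothing, and put $\gamma_k=2\theta\,\Ex\psi'(S_k+z_k^2)$ when $z_k\ne0$. Write $S_{1j}=S-b_1z_1^2-b_jz_j^2$. Conditioning on $b_1$ and $b_j$, as in \cite{GBW}, and using \eqref{eq:concave}, we get for $j\ne1$
\[
\gamma_j-\gamma_1=2\theta(1-\theta)\,\Ex\big[\psi'(S_{1j}+z_j^2)-\psi'(S_{1j}+z_1^2)\big]\ge c(z_1^2-z_j^2)\ge c/3 .
\]
Hence
\[
-d_1=z_1\sum_{j\ne1}z_j^2(\gamma_j-\gamma_1)+O(L/n)\ge c(1-q_1)-CL/n,
\]
and therefore
\[
1-q_1^+\le(1-c\eta)(1-q_1)+C\eta(\eta+L/n).
\]
For small $\eta_0$ this preserves $q_1^2\ge0.7$. After $CL/\eta$ further steps, $1-q_1\le C(\eta+L/n)$ holds permanently. Since $\norm{q-e_1}^2=2(1-q_1)$ and $a_1=e_1+O(L/n)$, the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:spurious} (Spurious minimizers appear earlier)]
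Here $\Lambda=3\mathbf 1\mathbf 1^\top/n$, and $\mathbf 1$ is an equilibrium of \eqref{eq:model} with $\lambda=4$. Let $u=\mathbf 1+\delta$ lie on the sphere, with $\norm\delta=1/10$. Then $\lambda=4+o(1)$, and $\ip{\delta,\Lambda\delta}=O(1/n)$ by \eqref{eq:sphere}. Using \eqref{eq:sphere} again,
\[
\ip{\delta,\Lambda u+u^3-\lambda u}\le\big(3\cdot1.1^2-4+o(1)\big)\norm\delta^2\le-0.003 .
\]
By Lemma \ref{lem:reduction}, $-\grad f$ points strictly inward on the boundary of this cap. So $f$ has a local minimizer inside it, and this point has $\norm{Aq}_\infty\le1.1/\sqrt n+\norm E\le2/\sqrt n$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:complete} (Complete dictionaries)]
Let $\Sigma$ be $1/\theta$ times the second moment matrix of the first $p_0$ coefficient vectors. Then $A^\top A=A_0^\top(A_0\Sigma A_0^\top)^{-1}A_0=\Sigma^{-1}$. The covariance estimate for subgaussian vectors \cite[Theorem 4.6.1]{Ver} gives $\norm{\Sigma-I}\le C\sqrt{n/p_0}$ with probability at least $1-2e^{-n}$. Thus $\norm{A^\top A-I}\le c_0\chi L/n$. Condition on the data, and apply Lemma \ref{lem:samples} and Theorem \ref{thm:succeed}.
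\end{proof}

\begin{thebibliography}{99}
\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade, and M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{Journal of Machine Learning Research}, 15:2773--2832, 2014.
\bibitem{BJS} Y.~Bai, Q.~Jiang, and J.~Sun. Subgradient descent learns orthogonal dictionaries. In \emph{ICLR}, 2019. arXiv:1810.10702.
\bibitem{BBL} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.
\bibitem{Du} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos, and A.~Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412, 2017.
\bibitem{GBW} D.~Gilboa, S.~Buchanan, and J.~Wright. Efficient dictionary learning with gradient descent. In \emph{ICML}, 2019. arXiv:1809.10313.
\bibitem{Jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. arXiv:1703.00887, 2017.
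\bibitem{Meckes} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{MS} V.~D. Milman and G.~Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Springer, 1986.
\bibitem{QZLZZ} Q.~Qu, Y.~Zhai, X.~Li, Y.~Zhang, and Z.~Zhu. Analysis of the optimization landscapes for overcomplete representation learning. arXiv:1912.02427, 2019.
\bibitem{SBCKZ} S.~Sarao Mannelli, G.~Biroli, C.~Cammarota, F.~Krzakala, and L.~Zdeborov\'a. Who is afraid of big bad minima? Analysis of gradient-flow in spiked matrix-tensor models. In \emph{NeurIPS}, 2019.
\bibitem{SC} L.~Shi and Y.~Chi. Manifold gradient descent solves multi-channel sparse blind deconvolution provably and efficiently. \emph{IEEE Transactions on Information Theory}, 67(7), 2021.
\bibitem{SQW} J.~Sun, Q.~Qu, and J.~Wright. Complete dictionary recovery over the sphere I: Overview and the geometric picture. \emph{IEEE Transactions on Information Theory}, 63(2):853--884, 2017.
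\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WZ} Y.~Wu and K.~Zhou. Lower bounds for the convergence of tensor power iteration on random overcomplete models. arXiv:2211.03827, 2022.
\end{thebibliography}

\end{document}
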